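# Decomposition from Irrelevance for Convex Sets of Probabilities: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of de Campos and Moral that connects decomposition and irrelevance for convex sets of probabilities. The theorem says that a joint set is the product of its marginal sets if and only if its extreme points factorize and every likelihood on one variable is irrelevant to the other. The proof averages a test function over the first variable and uses the result as a likelihood on the second. It needs only elementary convexity. Zero probabilities require no separate treatment, and the number of extreme points may be infinite.

## 1 INTRODUCTION

Convex sets of probabilities represent knowledge that is too weak to single out one distribution (Walley 1991). For these sets, the classical descriptions of independence lead to different concepts. Three of those compared by de Campos and Moral (1995) are the following:

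- Type-2 independence.- Each extreme point of the joint set is a product distribution.
- Type-3 independence.- The joint set is generated by all the products of its marginal distributions.
- Type-4 independence.- Conditioning on a likelihood about the second variable, without normalizing, leaves the set for the first variable equivalent to what it was.

Their Theorem 3 says that type-3 independence is the conjunction of the other two. We regard it as the main theorem of their paper, since it gives the exact relation between the two ideas studied there, decomposition and irrelevance. It is stated without proof, for sets with finitely many extreme points. It comes just after their Theorem 2, also stated without proof, which contains its difficult half: under type-4 independence, the joint set includes the product of its marginals.

Later authors have examined neighbouring questions. Couso, Moral and Walley (1999) discuss types 2 and 3 under the names of independence in the selection and strong independence. Cozman (2000) characterizes the factorization of extreme points by an irrelevance that survives changes of belief, and Moral and Cano (2002) give another characterization of strong independence. The closest work is on factorizing lower previsions (de Cooman, Miranda and Zaffalon 2011). Montes et al. (2015) quote as known that these are exactly the models lying between the independent natural extension and the strong product of their marginals. That result assumes a condition in both directions, whereas type-4 independence is not symmetric. We know of no published proof of Theorem 3 itself.

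Our aim is a direct proof. It needs no preliminary inclusion theorem, no translation into lower previsions and no symmetry argument. The idea is that the conditional set is generated by multiples of the marginal distributions. Irrelevance forces each extreme marginal to appear there with the largest possible multiplier, and for a suitable likelihood this says that a given product cannot be separated from the joint set.

Section 2 fixes the notation. Section 3 gives the definitions and the proof. Section 4, which the proof does not use, shows what the same argument yields without type-2 independence.

## 2 OPERATIONS WITH CONVEX SETS OF PROBABILITIES

Let $X$ and $Y$ take values in finite sets $U$ and $V$. Throughout, $H$ is a non-empty closed convex set of probability distributions on $U\times V$, and $H^X$, $H^Y$ are its sets of marginals. We write CH for the convex hull, Ext for the set of extreme points, and $\langle p,f\rangle$ for the expectation of $f$ under $p$. The *mass* of a function is the sum of its values.

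We use two standard facts of finite-dimensional convexity (Rockafellar 1970, Sections 18 and 11).

**(A)** Every extreme point of $\mathrm{CH}(S)$ belongs to $S$. Every compact convex set is the convex hull of its extreme points.

**(B)** A distribution $q$ on $U\times V$ belongs to $H$ if, for every $f:U\times V\to(0,1]$, some $p\in H$ satisfies $\langle p,f\rangle\ge\langle q,f\rangle$.

Fact (B) is the separation theorem. A function strictly separating $q$ from $H$ can be brought into $(0,1]$ by adding a constant and multiplying by a positive number, because all distributions have mass one.

The product of distributions $a$ on $U$ and $b$ on $V$ is $(a\cdot b)(u,v)=a(u)b(v)$. Its marginals are $a$ and $b$. The combination of the marginal sets is

$$H^X\otimes H^Y=\mathrm{CH}\{a\cdot b: a\in H^X,\ b\in H^Y\}.$$

By (A) and bilinearity, the same set is obtained if either factor, or both, is restricted to extreme points.

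Next we recall the conditioning of Moral and de Campos (1991). A *likelihood* on $Y$ is a function $l:V\to[0,1]$. Put

$$p_l(u)=\sum_{v}p(u,v)\,l(v),\qquad H_l=\{p_l:p\in H\},\qquad m(l)=\max_{b\in H^Y}\langle b,l\rangle .$$

The conditional set $H_l$ is denoted $H^X|_1 l$ by de Campos and Moral. The mass of $p_l$ is the expectation of $l$ under the $Y$-marginal of $p$, so $m(l)$ is the largest mass in $H_l$.

Finally, write $K^0=\mathrm{CH}(K\cup\{0\})$. Two convex sets of functions $K$ and $L$ are *equivalent* if $K^0=\alpha L^0$ for some $\alpha>0$. The points of $(H^X)^0$ have mass at most one, and those of mass one form $H^X$. Therefore an extreme point of $H^X$ is also an extreme point of $(H^X)^0$.

## 3 INDEPENDENCE

The three definitions are those of de Campos and Moral (1995), with their numbering of the types.

**Definition 1 (Type-2)** *$I_2(X,Y)$ holds when each point of $\mathrm{Ext}(H)$ is the product of its marginals.*

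**Definition 2 (Type-3)** *$I_3(X,Y)$ holds when $H=H^X\otimes H^Y$.*

**Definition 3 (Type-4)** *$I_4(X,Y)$ holds when, for each likelihood $l$ on $Y$, the set $H_l$ is equivalent to $H^X$ or to $\emptyset$.*

The two alternatives of Definition 3 together say that $H_l^0=\alpha(H^X)^0$ for some $\alpha\ge0$. Comparing the largest masses gives $\alpha=m(l)$. So $I_4(X,Y)$ means that

$$H_l^0=m(l)\,(H^X)^0\quad\text{for every likelihood } l. \tag{1}$$

On the other hand, the map $p\mapsto p_l$ is linear and sends $a\cdot b$ to $\langle b,l\rangle a$. Hence, whenever $H=\mathrm{CH}(S)$ for a set $S$ of product distributions,

$$H_l^0=\mathrm{CH}\big(\{0\}\cup\{\langle b,l\rangle\,a: a\cdot b\in S\}\big). \tag{2}$$

The theorem is a comparison of these two expressions.

**Theorem 1 (de Campos and Moral)** *$I_3(X,Y)$ is equivalent to the conjunction of $I_2(X,Y)$ and $I_4(X,Y)$.*

**Proof.-** Assume $I_3$, so that $H=\mathrm{CH}(S)$ with $S=\{a\cdot b:a\in H^X,\ b\in H^Y\}$. Then $I_2$ follows from (A). In (2), every multiplier $\langle b,l\rangle$ lies in $[0,m(l)]$, and every $a\in H^X$ occurs with multiplier $m(l)$. This gives (1).

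Conversely, assume $I_2$ and $I_4$. By $I_2$ and (A), we have $H\subseteq H^X\otimes H^Y$, and (2) holds with $S=\mathrm{Ext}(H)$. It remains to show that $a\cdot b\in H$ for $a\in\mathrm{Ext}(H^X)$ and $b\in H^Y$. Given $f:U\times V\to(0,1]$, consider the strictly positive likelihood

$$l(v)=\sum_u a(u)f(u,v).$$

By (1), $m(l)\,a$ is a non-zero extreme point of $H_l^0$. By (2) and (A), it equals $\langle b',l\rangle\,a'$ for some product $a'\cdot b'\in H$. Comparing masses gives $\langle b',l\rangle=m(l)$, and then $a'=a$. Thus $a\cdot b'\in H$ and

$$\langle a\cdot b',f\rangle=\langle b',l\rangle=m(l)\ \ge\ \langle b,l\rangle=\langle a\cdot b,f\rangle. \tag{3}$$

By (B), $a\cdot b\in H$. ∎

The comparison of masses is essential. If the non-zero points of $H_l$ are normalized, irrelevance becomes the type-5 independence of de Campos and Moral: the normalized set must be $H^X$ or empty. This weaker condition does not suffice.

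**Example.-** Let $U$ and $V$ have two elements, and let $H=\mathrm{CH}\{a_1\cdot b_1,\ a_2\cdot b_2\}$, where

$$a_1=(1,0),\quad a_2=(0,1),\quad b_1=(2/3,1/3),\quad b_2=(1/3,2/3).$$

Type-2 independence holds. For $l\ne0$, the set $H_l$ is a segment joining positive multiples of $a_1$ and $a_2$, so its normalization is $H^X$ and type-5 independence holds too. Yet $a_2\cdot b_1\notin H$, since $a_2\cdot b_2$ is the only point of $H$ with marginal $a_2$. The likelihood $l=(1,0)$ detects the missing product: $m(l)=2/3$, but $a_2$ appears in $H_l$ only with multiplier $1/3$. ∎

## 4 IRRELEVANCE WITHOUT FACTORIZATION

In proving $a\cdot b\in H$, type-2 independence served only to make the point found in $H$ a product. This can also be deduced from type-4 independence alone. We recover in this way the first part of Theorem 2 of de Campos and Moral, together with a converse. The statement is the one-sided counterpart of the result on factorizing lower previsions mentioned in the introduction.

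**Theorem 2** *$I_4(X,Y)$ holds if and only if both of the following conditions hold:*

1. *$H^X\otimes H^Y\subseteq H$.*
2. *For all $p\in H$ and $v\in V$, the function $p(\cdot,v)$ is a non-negative multiple of a member of $H^X$.*

**Proof.-** Assume $I_4$. Equation (1) for the indicator of $v$ gives condition 2. For condition 1, take $a$, $b$, $f$ and $l$ as in the proof of Theorem 1. By (1), $m(l)\,a=t\,p_l$ for some $p\in H$ and $t\in[0,1]$. The mass of $p_l$ is at most $m(l)$, and $m(l)>0$, so $t=1$. Thus

$$m(l)\,a=\sum_v l(v)\,p(\cdot,v).$$

By condition 2, division by $m(l)$ expresses $a$ as a convex combination of members of $H^X$. Since $a$ is extreme and every $l(v)$ is positive, each $p(\cdot,v)$ is a multiple of $a$. So $p=a\cdot b'$ for a distribution $b'$ with $\langle b',l\rangle=m(l)$. Now (3) and (B) give $a\cdot b\in H$.

Conversely, condition 2 and the convexity of $H^X$ make every $p_l$ a non-negative multiple of a member of $H^X$. Its mass is at most $m(l)$, so $H_l\subseteq m(l)(H^X)^0$. Condition 1, with a $b\in H^Y$ attaining $m(l)$, gives $m(l)H^X\subseteq H_l$. The two inclusions yield (1). ∎

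## 5 CONCLUSIONS

The characterization of type-3 independence follows from one choice of likelihood and one comparison of masses. The argument covers every closed convex set of probabilities on a finite space, and in particular the finitely generated sets of the original statement.

We have treated only unconditional independence. De Campos and Moral (1995) point out that the corresponding equivalence fails for their conditional concepts.

### References

L. M. de Campos, S. Moral (1995) Independence concepts for convex sets of probabilities. In: *Proc. 11th Conference on Uncertainty in Artificial Intelligence*, Morgan Kaufmann, 108-115. arXiv:1302.4940.

G. de Cooman, E. Miranda, M. Zaffalon (2011) Independent natural extension. *Artificial Intelligence* 175, 1911-1950.

I. Couso, S. Moral, P. Walley (1999) Examples of independence for imprecise probabilities. In: *Proc. 1st International Symposium on Imprecise Probabilities and Their Applications*, 121-130.

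F. G. Cozman (2000) Separation properties of sets of probability measures. In: *Proc. 16th Conference on Uncertainty in Artificial Intelligence*, Morgan Kaufmann. arXiv:1301.3845.

I. Montes, E. Miranda, R. Pelessoni, P. Vicig (2015) Sklar's theorem in an imprecise setting. *Fuzzy Sets and Systems* 278, 48-66. arXiv:1601.02121.

S. Moral, L. M. de Campos (1991) Updating uncertain information. In: *Uncertainty in Knowledge Bases*, Springer Verlag, 58-67.

S. Moral, A. Cano (2002) Strong conditional independence for credal sets. *Annals of Mathematics and Artificial Intelligence* 35, 295-321.

R. T. Rockafellar (1970) *Convex Analysis*. Princeton University Press.

P. Walley (1991) *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London.
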